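\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Quadratic Threshold for Computing Short Controllable Sequences of Switched Linear Systems with Invertible Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a controllable discrete-time switched linear system of dimension $n$ with $m$ modes, and let $\ell$ be the minimal length of its controllable switching sequences. We ask how close to $\ell$ one can get in polynomial time. For invertible state matrices and rational data, we give a deterministic algorithm that returns a controllable sequence of length at most $8\ell^2\ln n+1$. Uniform random switching achieves the same order up to a factor $m$. The exponent $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, already for multi-input systems whose state matrices are two permutation matrices. If singular matrices are allowed and $m$ is unrestricted, no bound polynomial in $\ell$ and $\ln n$ can be achieved unless $\mathrm{P}=\mathrm{NP}$. By adapting a recent construction from group theory, we also show that two invertible modes can require a length of order $n^{4/3}/\sqrt{\ln n}$.
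\end{abstract}

\section{Introduction}

This paper deals with the switched linear control system
\begin{equation}\label{sys}
x_{t}=A_{i_t}x_{t-1}+B_{i_t}u_t,\qquad t\geq 1,
\end{equation}
whose state lies in $\mathbb{R}^n$ and whose modes are $(A_1,B_1),\dots,(A_m,B_m)$. A switching sequence $i_1\cdots i_t$ is \emph{controllable} if, along it, the inputs can steer $x_0=0$ to any prescribed $x_t$. The system is controllable when such a sequence exists, and $\ell$ then denotes the minimal length of one. Our aim is to determine how short a controllable sequence can be computed in polynomial time, in comparison with $\ell$.

The study of controllable sequences goes back to Stanford and Conner~\cite{SC80,CS84,CS87}, and criteria and constructions were later given in~\cite{GSL,JLL}, among others. For invertible matrices $A_i$, Mason and Girard~\cite{MG} proved that $\ell\leq n(n+1)/2$, and that this value is attained when $m\geq n$. Their construction raises the dimension of the reachable space at most $n$ times, each time with at most $\ell$ letters, so it is within a factor $n$ of the optimum. We know of no earlier guarantee that is polynomial in $\ell$ and $\ln n$. The lower bounds of~\cite{CS87,MG} are linear in $n$ when $m$ is fixed, and the case of few modes is left open in~\cite{MG}, as is the case of singular matrices. Hardness of approximation is known for two related problems: actuator selection~\cite{Ol} and shortest reset words of automata~\cite{GS}. The reduction in~\cite{GS} merges states, which an invertible mode cannot do.

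Our tools come from other fields. The upper bounds carry over to subspaces an argument on the mixing of Markov chains due to Lov\'asz and Simonovits~\cite{LS} and Morris and Peres~\cite{MP}. The lower bounds in the invertible case use Schreier graphs of groups of Grigorchuk type~\cite{Gr}. The link is that, for permutation matrices, a reachable space is spanned by inverted orbits in the sense of Bartholdi and Erschler~\cite{BE}. Counting the traverses of such graphs is the method of Bartholdi, Nekrashevych and Zheng~\cite{BNZ}. The recent preprint~\cite{G34} concatenates many of these graphs, chosen so that every word traverses them rarely on average, and obtains groups of growth at most $\exp(n^{3/4+\varepsilon})$. Lemmas~\ref{l:turn} and~\ref{l:sample} below are versions of these known estimates. What we add to them is the observation that the graphs can encode a system of linear equations over $\mathbb{F}_2$, so that a good solution makes them quadratically faster to cross.

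The paper is organized as follows. Section~\ref{s:main} contains the main results, for invertible modes. Length $O(\ell^2\ln n)$ is achievable in polynomial time (Theorem~\ref{t:alg}), and the exponent $2$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{t:hard}). Section~\ref{s:worst} transposes the construction of~\cite{G34} into a superlinear lower bound on $\ell$ for any fixed $m\geq2$. Section~\ref{s:deg} shows that singular matrices make the problem harder, and Section~\ref{s:conc} lists what remains open. By duality, all results also apply to observable sequences.

{\bf Notations:} We write $\Sigma=\{1,\dots,m\}$, and $|\pi|$ is the length of a sequence $\pi$. For a subspace $U$ we set $c(U)=n-\dim U$ and $\Phi_i(U)=A_iU+\mathrm{Im}(B_i)$. For $\pi=i_1\cdots i_t$ we set $\Phi_\pi=\Phi_{i_t}\circ\dots\circ\Phi_{i_1}$. The reachable space of $\pi$ is $\mathcal{R}(\pi)=\Phi_\pi(\{0\})$, so $\pi$ is controllable exactly when $c(\mathcal{R}(\pi))=0$. Canonical basis vectors are denoted by $e_p$. In algorithmic statements the matrices are rational and running time is counted in bit operations.

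\section{Approximation of the minimal length}\label{s:main}

Throughout this section the matrices $A_i$ are invertible.

\subsection{Sequences of quadratic length}

\begin{theorem}\label{t:alg}
Assume that \eqref{sys} is controllable and that all matrices $A_i$ are invertible.
\begin{itemize}
\item[1.] A sequence drawn uniformly from $\Sigma^t$ fails to be controllable with probability at most $n\exp\big(-t/(8m\ell^2)\big)$.
\item[2.] For rational matrices, a deterministic polynomial-time algorithm returns a controllable sequence of length at most $8\ell^2\ln n+1$.
\end{itemize}
\end{theorem}

The bound in Item 2 does not depend on $m$. It improves on $n\ell$ when $\ell$ is small compared to $n/\ln n$, which is possible only for systems with many inputs.

The proof uses two lemmas, both valid over any field. A real function $g$ on subspaces is \emph{supermodular} if
\[
g(U)+g(V)\leq g(U\cap V)+g(U+V)\qquad\text{for all }U,V.
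\]
The function $c$ satisfies this with equality, so $-\sqrt c$ is supermodular by concavity of the square root. The function $c\circ\Phi_\pi$ is also supermodular, because $\Phi_\pi(U+V)=\Phi_\pi(U)+\Phi_\pi(V)$ and $\Phi_\pi(U\cap V)\subseteq\Phi_\pi(U)\cap\Phi_\pi(V)$.

\begin{lemma}\label{l:exp}
Let $j_1\cdots j_\ell$ be a controllable sequence and set
\[
\gamma_i(U)=\tfrac12\sqrt{c(U\cap\Phi_i(U))}+\tfrac12\sqrt{c(U+\Phi_i(U))}.
\]
For every subspace $U$ we have $\gamma_i(U)\leq\sqrt{c(U)}$ for all $i$, and
\[
\frac1\ell\sum_{a=1}^{\ell}\gamma_{j_a}(U)\leq\Big(1-\frac1{8\ell^2}\Big)\sqrt{c(U)}.
\]
\end{lemma}

\begin{proof}
Write $c=c(U)$ and $\Delta_i=\dim(U+\Phi_i(U))-\dim U$. Invertibility gives $c(\Phi_i(U))\leq c$, so
\[
c(U+\Phi_i(U))=c-\Delta_i,\qquad c(U\cap\Phi_i(U))\leq c+\Delta_i .
\]
If $c=0$, all these numbers vanish. Otherwise, the inequality $\frac12(\sqrt{1+x}+\sqrt{1-x})\leq1-x^2/8$, valid on $[0,1]$, gives
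\begin{equation}\label{e:gamma}
\gamma_i(U)\leq\Big(1-\frac{\Delta_i^2}{8c^2}\Big)\sqrt c .
\end{equation}
Given a subspace $V$, write $U+V=U\oplus V'$. Then $U+\Phi_i(V)\subseteq U+\Phi_i(U)+A_iV'$, and hence
\[
\dim(U+\Phi_i(V))\leq\dim(U+V)+\Delta_i .
\]
Iterating from $V=\{0\}$ along $j_1\cdots j_\ell$ yields $c\leq\sum_a\Delta_{j_a}$. By the Cauchy--Schwarz inequality, the mean of the numbers $\Delta_{j_a}^2$ is at least $c^2/\ell^2$. We conclude by averaging \eqref{e:gamma}.
\end{proof}

A \emph{weighted flag} is a probability distribution supported on subspaces that are totally ordered by inclusion. Its support has at most $n+1$ elements. The next lemma merges two weighted flags into one, using the extension of set functions due to Lov\'asz~\cite{Lo83}.

\begin{lemma}\label{l:flag}
From two weighted flags $\mu,\nu$ one can compute, with polynomially many arithmetic operations, a weighted flag $\mu*\nu$ with the following property. If $g$ is supermodular and $U,V$ are random subspaces with laws $\mu,\nu$, not necessarily independent, then
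\[
\tfrac12\E\big[g(U)+g(V)\big]\leq\tfrac12\E\big[g(U\cap V)+g(U+V)\big]\leq\E_{\mu*\nu}[g].
\]
\end{lemma}

\begin{proof}
Complete the two supports into full flags, spanned by the leading columns of invertible matrices $X$ and $Y$. Gaussian elimination gives $X^{-1}Y=T\Pi T'$, with $T,T'$ upper triangular and $\Pi$ a permutation matrix. Since $XT\Pi=Y(T')^{-1}$, every subspace of either flag is spanned by some columns of $XT$. We identify such subspaces with subsets of $\{1,\dots,n\}$, so that sums become unions.

Let $z_a=\frac12\Prob(a\in U)+\frac12\Prob(a\in V)$, and define $\mu*\nu$ as the law of $\{a: z_a>\tau\}$ with $\tau$ uniform in $[0,1]$. Renumber the columns so that $z_1\geq\dots\geq z_n$, and put $y_a=g(\{1,\dots,a\})-g(\{1,\dots,a-1\})$. Adding the elements of a set $S$ in increasing order, supermodularity gives
\[
g(S)\leq g(\emptyset)+\sum_{a\in S}y_a,
\]
with equality for initial segments. Thus $\E_{\mu*\nu}[g]=g(\emptyset)+\sum_a z_ay_a$, and this number bounds $\E[g(S)]$ for every random set $S$ with $\Prob(a\in S)=z_a$ for all $a$. Choosing $S=U\cap V$ or $S=U\cup V$ by a fair coin proves the second inequality. The first is supermodularity.
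\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
We start with Item 1. Draw a uniform sequence of length $t$, delete each letter independently with probability $1/2$, and call the result $\pi$. The function $g_t(U)=\E[c(\Phi_\pi(U))]$ is supermodular. Conditioning on the first letter gives
\begin{align*}
g_{t+1}(U)&=\frac1{2m}\sum_{i}\big(g_t(U)+g_t(\Phi_i(U))\big)\\
&\leq\frac1{2m}\sum_{i}\big(g_t(U\cap\Phi_i(U))+g_t(U+\Phi_i(U))\big).
\end{align*}
By Lemma~\ref{l:exp}, $\frac1m\sum_i\gamma_i(U)\leq(1-\frac1{8m\ell^2})\sqrt{c(U)}$. Since $g_0=c\leq\sqrt{nc}$, induction yields
\[
g_t(U)\leq\Big(1-\frac1{8m\ell^2}\Big)^t\sqrt{n\,c(U)} .
\]
Taking $U=\{0\}$, Markov's inequality gives the required bound for $\pi$. Now $\pi$ has the law of a suffix, of random length, of a uniform element of $\Sigma^t$. A sequence with a controllable suffix is controllable, so Item 1 follows.

For Item 2, we first describe the algorithm over a field. It makes two passes. Let $\Psi(\mu)=\E_\mu[\sqrt c]$ and let $\mu_0$ be the point mass at $\{0\}$. The image $\Phi_i\mu$ of a weighted flag is a weighted flag. In the first pass, we set
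\[
\mu_a=\mu_{a-1}*\Phi_{i_a}\mu_{a-1},
\]
where $i_a\in\Sigma$ minimizes $\Psi(\mu_a)$ up to a factor $1+1/(200n^8)$. This tolerance allows square roots to be approximated. We stop at the first index $t$ with $\E_{\mu_t}[c]<1$.

Lemma~\ref{l:flag}, with $g=-\sqrt c$ and $V=\Phi_i(U)$, gives $\Psi(\mu*\Phi_i\mu)\leq\E_\mu[\gamma_i]$. Put $x=1/(8\ell^2)$. Since $\ell\leq n^2$ by \cite[Theorem 2]{MG}, we have $1/(200n^8)\leq x^2/3$. Lemma~\ref{l:exp} then shows that
\[
\Psi(\mu_a)\leq(1-x+x^2/3)\Psi(\mu_{a-1})\leq e^{-x}\Psi(\mu_{a-1}).
\]
Hence $\E_{\mu_a}[c]\leq\sqrt n\,\Psi(\mu_a)\leq ne^{-ax}$, and $t\leq8\ell^2\ln n+1$.

The second pass extracts a subsequence of $i_1\cdots i_t$. Let $E_a(\pi)=\E_{\mu_a}[c\circ\Phi_\pi]$, a weighted sum of at most $n+1$ codimensions. Lemma~\ref{l:flag} gives
\[
\tfrac12\big(E_{a-1}(\pi)+E_{a-1}(i_a\pi)\big)\leq E_a(\pi).
\]
Let $\pi_t$ be the empty sequence. For $a=t,\dots,1$, let $\pi_{a-1}$ be whichever of $\pi_a$ and $i_a\pi_a$ has the smaller value of $E_{a-1}$. Then
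\[
c(\mathcal{R}(\pi_0))=E_0(\pi_0)\leq E_t(\pi_t)<1,
\]
so $\pi_0$ is controllable, and $|\pi_0|\leq t$.

It remains to bound the size of the numbers involved. The weights of $\mu_a$ are multiples of $2^{-a}$. For the subspaces we compute modulo primes. Rescaling the matrices does not change the maps $\Phi_i$, so we may assume that they have integer entries. Multiply the determinants of the $A_i$ by a nonzero $n\times n$ minor of the controllability matrix of a shortest controllable sequence. As $\ell\leq n^2$, this nonzero integer has at most $K$ bits, where $K$ is an explicit polynomial in the input size. One of the first $K+1$ primes does not divide it, and the above analysis holds modulo that prime. We run the algorithm modulo each of these primes, abandoning a run if its first pass exceeds $8n^4\ln n+1$ steps, and return the shortest output. A sequence that is controllable modulo a prime is controllable over $\mathbb{Q}$, which completes the proof.
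\end{proof}

\subsection{Optimality of the exponent}

For a fixed number of modes, Item 1 of Theorem~\ref{t:alg} achieves length $O(\ell^2\ln n)$ without any knowledge of the matrices. The next theorem shows that an efficient algorithm with full knowledge cannot obtain a smaller exponent. Its hypothesis says that NP-complete problems have no randomized polynomial-time algorithm.

\begin{theorem}\label{t:hard}
Let $0<\varepsilon<1/3$ and assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider the controllable systems with $m=2$ in which $A_1,A_2$ are permutation matrices and the columns of $B_1=B_2$ are canonical basis vectors. No randomized polynomial-time algorithm returns, for each such system and with probability at least $2/3$, a number between $\ell$ and
\[
\max\big\{\ell^{2-\varepsilon},\ n^{1/3-\varepsilon}\ell\big\}.
\]
\end{theorem}

In particular, under the same hypothesis, one cannot compute controllable sequences of length $O(\ell^{2-\varepsilon}(\ln n)^C)$ in polynomial time, whatever the constants $\varepsilon,C>0$.

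All our examples have a combinatorial description. Let $\Omega$ be a finite set of \emph{sites}, let $\Omega_0\subseteq\Omega$ be a set of \emph{actuated} sites, and associate with each letter $i$ an injective partial map $f_i$ of $\Omega$. Define a system on $\mathbb{R}^\Omega$ by $A_ie_{f_i(p)}=e_p$, with $A_i$ vanishing on the other basis vectors, and let every $B_i$ have the columns $e_p$, $p\in\Omega_0$.

Place one token on each site. The letter $i$ acts on a token at $p$ as follows. The token is \emph{removed} if $p\in\Omega_0$. Otherwise it moves to $f_i(p)$, or is \emph{lost} if $f_i(p)$ is undefined. A word is \emph{clearing} if it removes all tokens, and therefore loses none. The space $\mathcal{R}(\pi)$ is spanned by the vectors $e_p$ with $p$ in a set $S(\pi)$ satisfying
\[
S(\pi i)=\Omega_0\cup f_i^{-1}(S(\pi)).
\]
By induction, $S(\pi)$ is the set of starting sites of the tokens removed by the reversal of $\pi$. So \emph{$\ell$ is the minimal length of a clearing word}. When the $f_i$ are permutations, a clearing word exists as soon as every orbit meets $\Omega_0$, because the tokens can be removed one at a time.

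We first reduce the number of modes to two. Given permutations $f_0,\dots,f_{q-1}$ of $\Omega$, their \emph{two-mode version} acts on $\Omega\times\mathbb{Z}_q$. Its first mode maps $(p,j)$ to $(p,j+1)$, and its second maps $(p,j)$ to $(f_j(p),j)$. For a word $w$ over $\{1,2\}$ and $a\in\mathbb{Z}_q$, define $w^{(a)}$ by replacing each letter $2$ with $a$ plus the number of preceding letters $1$, and deleting the original letters $1$. The first coordinate of a token starting at $(p,a)$ then moves according to $w^{(a)}$.

\begin{lemma}\label{l:two}
Suppose that the permutations $f_0,\dots,f_{q-1}$ and the actuated set $\Omega_0$ have minimal clearing length $\ell_0$. The two-mode version, with actuated set $\Omega_0\times\mathbb{Z}_q$, has minimal clearing length between $\ell_0$ and $q^2\ell_0$.
\end{lemma}

\begin{proof}
Let $w$ be a clearing word of the two-mode version with its last letter deleted. Every token of the original system visits $\Omega_0$ along $w^{(0)}$, so one more letter makes $w^{(0)}$ clearing. This gives the lower bound. Conversely, any prescribed letter can be appended to $w^{(a)}$ by appending at most $q$ letters to $w$. We can therefore clear the $q$ classes of tokens in turn, with at most $q\ell_0$ letters each.
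\end{proof}

Fix $k\geq1$, put $q=k+1$, and use the alphabet $\{0,1,\dots,k\}$. Let $\omega=(\omega_1,\dots,\omega_h)$ be linear forms on $\mathbb{F}_2^k$ and let $s=2^h$. The \emph{path} $P_\omega$ has sites $1,\dots,2s$. For $1\leq y<s$, the pair $\{2y,2y+1\}$ is a \emph{link}. It carries the form $\omega_{a+1}$, where $2^a$ is the largest power of two dividing $y$. The letters act as follows:
\begin{itemize}
\item the letter $0$ exchanges $2y-1$ and $2y$, for $1\leq y\leq s$;
\item a letter $j\geq1$ exchanges the ends of each link whose form equals $1$ at $e_j$, and fixes all other sites.
\end{itemize}
Let a word $w=w_1\cdots w_T$ act on $P_\omega$, with no actuated site. A \emph{traverse} is a pair of times $t<t'$, with $w_t,w_{t'}\neq0$, such that the token at site $1$ at time $t$ is at site $2s$ at time $t'$, and is at neither of these sites at any nonzero letter in between. We denote the number of traverses by $Q_\omega(w)$. Each time starts at most one traverse. At most $2s$ traverses are in progress between two consecutive letters, since they are carried by distinct tokens.

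A \emph{chain} is a row of paths, called blocks, in which the last site of each block is joined to the first site of the next by a link carrying a nonzero form. A token passing from the left of a block to its right produces a traverse of that block. Indeed, let $t'$ be the first nonzero letter that finds the token at the last site of the block, and let $t$ be the last earlier nonzero letter after which it is at the first site. Between these times the token moves as in the isolated path, and $(t,t')$ is a traverse. Distinct tokens give distinct times $t$.

\begin{lemma}\label{l:turn}
Let $\omega_1,\dots,\omega_h$ be independent random forms such that $\Prob(\omega_a(b)=1)\leq\theta$ for every $a$ and every $b\in\mathbb{F}_2^k$. Then $\E[Q_\omega(w)]\leq\theta^h|w|$ for every word $w$.
\end{lemma}

\begin{proof}
We show by induction on $h$ that a given time $t$ starts a traverse with probability at most $\theta^h$. The case $h=0$ is trivial. Let $\omega'=(\omega_1,\dots,\omega_{h-1})$. The folding $p\mapsto\min\{p,2s+1-p\}$ maps $P_\omega$ onto $P_{\omega'}$ and commutes with all letters.

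Suppose that $(t,t')$ is a traverse of $P_\omega$. Its token crosses the middle link, so $t$ starts a traverse of $P_{\omega'}$. Moreover, $t'$ is the first nonzero letter after $t$ at which the folded token is back at site $1$. Let $b$ be the sum of the vectors $e_{w_\tau}$ over the times $\tau\in(t,t')$ at which $w_\tau\neq0$ and the folded token is at site $s$. The token crosses the middle link an odd number of times, which means that $\omega_h(b)=1$. Both $t'$ and $b$ are determined by $w$, $t$ and $\omega'$. Conditionally on $\omega'$, this last event thus has probability at most $\theta$.
\end{proof}

\begin{lemma}\label{l:sample}
Let $\omega^1,\dots,\omega^M$ be $M\geq2$ independent copies of the random tuple of Lemma~\ref{l:turn}. Put $J=\lceil\log_2M\rceil$ and $\kappa=2+\ln q$. With probability at least $0.98$, every word $w$ satisfies
\begin{equation}\label{e:sample}
\sum_{i=1}^MQ_{\omega^i}(w)\leq\big(2M\theta^h+5\kappa sJ\big)|w| .
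\end{equation}
\end{lemma}

\begin{proof}
For a word $u$ of length $2^j$, $1\leq j\leq J$, let $D(u)$ count the traverses of all $M$ paths that start in the first half of $u$ and end in the second. Then $Y=D(u)/(2s)$ is a sum of independent variables with values in $[0,1]$, so $\E[e^Y]\leq e^{2\E[Y]}$. By Markov's inequality, the bound
\begin{equation}\label{e:dyadic}
D(u)\leq2\E[D(u)]+2s\kappa|u|
\end{equation}
fails with probability at most $e^{-\kappa|u|}$. Since $\sum_{j\geq1}q^{2^j}e^{-\kappa2^j}<0.02$, we may assume that \eqref{e:dyadic} holds for all such $u$.

Let $w$ be any word, and extend it with letters $0$, which creates no traverse. Cut time into dyadic intervals. The traverses that are not contained in a dyadic interval of length $2^J$ straddle one of at most $|w|/2^J$ cuts, so there are at most $2sM|w|/2^J\leq2s|w|$ of them.

Each other traverse is counted by $D(u)$ for exactly one dyadic factor $u$, whose midpoint lies inside $w$. For each $j$, the factors of length $2^j$ with midpoint inside $w$ have total length at most $2|w|$. By Lemma~\ref{l:turn}, the sum of $\E[D(u)]$ over all these factors and all $j$ is at most $M\theta^h|w|$. Summing \eqref{e:dyadic} therefore bounds the left side of \eqref{e:sample} by $(2M\theta^h+4\kappa sJ+2s)|w|$, and $\kappa J\geq2$.
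\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Fix a rational $\eta$ with $0<\eta\leq\varepsilon/60$. We use H\aa stad's theorem~\cite{Ha}. Given a list of equations $L(x)=d$ over $\mathbb{F}_2$, each with exactly three variables, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(Y)] some assignment $x^*$ satisfies at least a fraction $1-\eta$ of the equations;
\item[(N)] every assignment satisfies at most a fraction $1/2+\eta$ of them.
\end{itemize}

We first turn such a list into a random linear form. Add a variable $x_0$ and let $k_0$ be the resulting number of variables. Draw two equations $L(x)=d$ and $L'(x)=d'$ independently and uniformly, and set
\[
\lambda(x,x_0)=(L(x)+dx_0)+(L'(x)+d'x_0)+x_0 .
\]
In case (Y), $\lambda(x^*,1)=1$ with probability at least $1-2\eta$. In general,
\[
\E\big[(-1)^{\lambda(x,x_0)}\big]=(-1)^{x_0}\,\E\big[(-1)^{L(x)+dx_0}\big]^2 .
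\]
In case (N) we have $|\E[(-1)^{L(x)+d}]|\leq2\eta$, because complementing $x$ changes the truth value of every equation. The displayed quantity then lies in $[-2\eta,1]$ for all $(x,x_0)$.

Let $s=2^h$ be the least power of two that satisfies $s^\eta\geq k_0$ and exceeds a sufficiently large constant depending on $\eta$. Put
\[
M=s^2,\qquad R=\lceil s^{5\eta}\rceil,\qquad k=k_0R,\qquad q=k+1\leq3s^{6\eta}.
\]
Draw the forms $\omega^i_a$, for $i\leq M$ and $a\leq h$, independently on $(\mathbb{F}_2^{k_0})^R$. Each has the law of
\[
(b_1,\dots,b_R)\mapsto\lambda_1(b_1)+\dots+\lambda_R(b_R),
\]
where $\lambda_1,\dots,\lambda_R$ are independent copies of $\lambda$. If some $\omega_a^i$ is zero, we answer (N). Otherwise, for each $i$, we form a chain of three copies of $P_{\omega^i}$, joined by links carrying $\omega_1^i$, and we actuate its last site. The disjoint union of these chains is controllable. Our system is its two-mode version, as in Lemma~\ref{l:two}. It is built in polynomial time and has dimension
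\[
n=6sMq\leq s^{3+7\eta}.
\]

Consider case (N). A product of numbers in $[-2\eta,1]$ is at least $-2\eta$, so Lemma~\ref{l:sample} applies with $\theta=1/2+\eta$. Under a clearing word for the union of chains, the $2s$ tokens of each first block traverse the second block. With probability at least $0.98$, either we have already answered (N), or \eqref{e:sample} and Lemma~\ref{l:two} give
\begin{equation}\label{e:no}
\ell\geq\frac{2sM}{2M\theta^h+10\kappa sh}=\frac{s^2}{(1+2\eta)^h+5\kappa h}\geq s^{2-4\eta}.
\end{equation}
Here we used $(1+2\eta)^h\leq s^{3\eta}$.

Consider case (Y). For $r\leq R$, let $b^{(r)}$ have $r$-th component $(x^*,1)$ and all other components zero. Say that $r$ \emph{opens} chain $i$ if $\omega_a^i(b^{(r)})=1$ for all $a$. This has probability at least $(1-2\eta)^h\geq s^{-4\eta}$, independently over $r$. Except with probability $Me^{-s^\eta}<0.02$, every chain is opened by some $r$, and in particular no form is zero.

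Let $v_r$ be the word listing the indices of the nonzero coordinates of $b^{(r)}$. If $r$ opens a chain, then $v_r$ exchanges the ends of all its links. The word $v_r0$ then permutes its $6s$ sites in a single cycle, and $(v_r0)^{6s}$ removes all its tokens. Concatenating these words over $r$ clears all chains with at most $6sqR$ letters. By Lemma~\ref{l:two},
\begin{equation}\label{e:yes}
\ell\leq6sq^3R\leq s^{1+24\eta}.
\end{equation}

Since $\eta\leq\varepsilon/60$, inequality \eqref{e:yes} implies that both $\ell^{2-\varepsilon}$ and $n^{1/3-\varepsilon}\ell$ are smaller than $s^{2-4\eta}$. Suppose that an algorithm as in the statement exists, and reduce its error probability to $0.01$ by taking the median of several runs. By \eqref{e:no}, comparing its output with $s^{2-4\eta}$ distinguishes (Y) from (N) with error less than $1/3$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$.
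\end{proof}

\section{Worst-case bounds for few modes}\label{s:worst}

Following~\cite{CS84,MG}, let $\mathcal{B}(n,r,m)$ be the largest value of $\ell$ among controllable systems of dimension $n$ with $m$ modes, invertible matrices $A_i$, and matrices $B_i$ of rank $r$. For $m\leq n-r$, it is shown in \cite[Theorem 3]{MG} that
\begin{equation}\label{e:MG}
\mathcal{B}(n,r,m)\geq n-r+1+\frac{m(m-1)}2 .
\end{equation}
Placing the random paths in series, as is done in~\cite{G34}, shows that the true growth is superlinear already for $m=2$.

\begin{theorem}\label{t:worst}
There is a constant $c_0>0$ such that, for $r\geq1$ and $2\leq m\leq d=n-r$,
\[
\mathcal{B}(n,r,m)\geq c_0\,\frac{m^{2/3}d^{4/3}}{\sqrt{\ln(2d/m)}} .
\]
\end{theorem}

\begin{proof}
Adding decoupled scalar states, each with its own input, does not change $\ell$. We may therefore take $r=1$.

Fix $h\geq1$ and put $s=2^h$, $k=\lceil\log_2(h+1)\rceil$, $q=k+1$ and $M=s^2h$. For uniformly random nonzero forms we can take $\theta=2^{k-1}/(2^k-1)\leq\frac12(1+\frac1h)$, so that $\theta^h\leq3/s$. As $J\leq3h$, Lemma~\ref{l:sample} provides $M$ paths with nonzero forms such that
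\begin{equation}\label{e:series}
\sum_iQ_{\omega^i}(w)\leq18\kappa sh|w|\qquad\text{for all }w.
\end{equation}
Form a chain of $2M+1$ blocks: first a copy of these $M$ paths, called the reservoir, then the $M$ paths again, and then one more of them. Its two-mode version has $n_h=2s(2M+1)q$ sites.

Take $\rho=\lfloor m/2\rfloor$ copies of this version. Identify the site $(\text{last},0)$ of each copy with the site $(\text{first},0)$ of the next. Give each copy its own two modes, which fix all sites outside it, and add an identity mode if $m$ is odd. Actuate only the site $(\text{last},0)$ of the final copy. The modes act transitively, so the system is controllable.

Let $w$ be clearing, and let $w_j$ be its subsequence formed by the modes of copy $j$. Each of the $2jsMq$ tokens that start in the first $j$ reservoirs must go from the reservoir of copy $j$ to its last block. Consider the part of this trip after the last visit to the reservoir and up to the first arrival in the last block. During it, the token follows a factor of $w_j^{(a)}$ for some $a\in\mathbb{Z}_q$, and it traverses each of the $M$ middle blocks. The class $a$, the block and the starting time of a traverse determine the token. Summing \eqref{e:series} over $a$ gives $2jsM^2q\leq18q\kappa sh|w_j|$. Hence
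\[
|w|\geq\sum_{j=1}^\rho\frac{jM^2}{9\kappa h}\geq\frac{\rho^2s^4h}{18\kappa}.
\]

If $\rho n_1>d$, then $d/m$ is bounded and \eqref{e:MG} suffices. Otherwise choose the largest $h$ with $\rho n_h\leq d$. The ratios $n_{h+1}/n_h$ are bounded, so $s^3hq$ is of order $d/\rho$. The last bound is then of order
\[
\frac{m^{2/3}d^{4/3}}{h^{1/3}q^{4/3}\kappa}.
\]
This is large enough, because $q,\kappa=O(\ln(2h))$ and $h=O(\ln(2d/m))$.

Finally, we raise the dimension to $n$, one unit at a time. Replace each $A_i$ by $\mathrm{diag}(A_i,\alpha)$, where $\alpha\neq0$ is not an eigenvalue of $A_1$, and replace the common input vector $b$ by $(b,1)$. Evaluating the characteristic polynomial of $A_1$ at the new first matrix shows that an invariant subspace containing $(b,1)$ contains $(0,1)$. Such a subspace is therefore the whole space. For invertible modes, this is equivalent to controllability \cite[Theorem 1]{MG}. The old system is a quotient of the new one, so $\ell$ does not decrease.
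\end{proof}

\section{The degenerate case}\label{s:deg}

We now allow singular matrices $A_i$, so that tokens can be lost. Item 1 of Theorem~\ref{t:alg} then fails, and two modes can already require a quadratic length. The following example resembles Martyugin's construction for automata with a sink~\cite{Ma}.

\begin{example}
Take the sites $0,\dots,n-1$ and actuate the site $0$. Split $1,\dots,n-1$ into consecutive intervals $Z_1,\dots,Z_m$ of positive sizes $z_1,\dots,z_m$. Mode $i$ maps $p$ to $p-1$ on $Z_i$, fixes the later intervals, and is undefined elsewhere.

Under a clearing word, a token can enter $Z_i$ only when $Z_i$ is empty. Mode $i$ is thus used at least $z_i$ times for the tokens starting in $Z_i$, and $z_i$ further times for each token of a later interval. One last letter removes the last token. Sending the tokens to $0$ one at a time, in increasing order, attains these counts. Therefore
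\[
\ell=n+\sum_{i<j}z_iz_j .
\]
For fixed $m\geq2$ and nearly equal sizes, $\ell=(1-\frac1m)\frac{n^2}2+O(n)$. Every clearing word starts with $1^{z_1}$, so a uniform sequence of any length is controllable with probability at most $m^{-z_1}$.
\end{example}

The next theorem shows that Item 2 of Theorem~\ref{t:alg} does not extend to singular matrices either, and that hardness now persists with a single input.

\begin{theorem}\label{t:deg}
Let $0<\varepsilon<1$ and $C\geq1$, and allow singular matrices $A_i$.
\begin{itemize}
\item[1.] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every controllable system with any number of modes, a number between $\ell$ and $\ell^Cn^{1-\varepsilon}$.
\item[2.] For controllable systems with two modes, a common scalar input and entries in $\{0,1\}$, it is NP-hard to distinguish $\ell\leq3n$ from $\ell\geq n^{2-\varepsilon}$.
\end{itemize}
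\end{theorem}

For Item 2 we need the hardness of finding cliques in circulant graphs, due to Codenotti, Gerace and Vigna~\cite{CGV}. We prove the form that we use.

\begin{lemma}\label{l:circ}
Given a graph $G$ on $\nu$ vertices, one can compute in polynomial time an integer $P=O(\nu^9)$ and a set $D=-D\subseteq\mathbb{Z}_P\setminus\{0\}$ with the following property. For $k\geq2$, the graph has a clique of size $k$ if and only if there are $k$ residues whose pairwise differences lie in $D$.
\end{lemma}

\begin{proof}
Let $H=3\nu^3+1$, $P=H^3$ and $\sigma_v=v+Hv^2+H^2v^3$ for $v=1,\dots,\nu$. The base-$H$ digits of a sum of three numbers $\sigma_v$ are the first three power sums of their indices. By Newton's identities, this sum modulo $P$ determines the multiset of indices. Let $D$ consist of the differences $\sigma_u-\sigma_v$ with $u,v$ adjacent. A clique clearly gives suitable residues.

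Conversely, translate $k$ suitable residues so that they are $0$ and $\sigma_{u_i}-\sigma_{v_i}$, $1\leq i<k$, with $u_i,v_i$ adjacent. For $i\neq j$ there are adjacent vertices $u,v$ such that $\{u_i,v_j,v\}=\{v_i,u_j,u\}$ as multisets. If $u_i\neq u_j$ and $v_i\neq v_j$, then $u_i=u=v_j$. This vertex would occur twice on the left and once on the right. So any two of the distinct pairs $(u_i,v_i)$ share a coordinate, and hence they all share the same one. Say that all $v_i$ are equal. The multiset identity then gives $(u_i,u_j)=(u,v)$, so $v_1,u_1,\dots,u_{k-1}$ form a clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:deg}]
For Item 1 we use Zuckerman's theorem~\cite{Zu}: for every $\delta>0$, it is NP-hard to approximate the chromatic number $\chi$ of a graph $G$ on $\nu$ vertices within a factor $\nu^{1-\delta}$. We may assume that $G$ has an edge.

Fix an integer $r$. Let $G^r$ be the graph on $r$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate. Its chromatic number $\chi_r$ satisfies
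\[
\Big(\frac{\chi}{1+\ln\nu}\Big)^r\leq\chi_r\leq\chi^r .
\]
The upper bound comes from the product coloring. For the lower bound, by~\cite{Lo75} and linear programming duality, $G$ has nonnegative vertex weights of total at least $\chi/(1+\ln\nu)$ such that each independent set has weight at most $1$. Every independent set of $G^r$ lies in a product of independent sets, so it has product weight at most $1$.

Number the pairs consisting of a coordinate $a\leq r$ and an edge $\{x,y\}$ of $G$ by $j=1,\dots,L$, so that $L\leq r\nu^2$. The sites are the pairs $(v,i)$, with $v$ a vertex of $G^r$ and $0\leq i\leq L$. We call $i$ the layer, and we actuate layer $L$. The $j$-th pair has two modes. One \emph{rejects} the tuples with $v_a=x$, and the other rejects those with $v_a=y$. If $v$ is not rejected, the mode exchanges $(v,j-1)$ and $(v,j)$ and fixes the other sites $(v,i)$. If $v$ is rejected, the mode fixes $(v,i)$ for $i<j$ and is undefined for $i\geq j$.

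Given a clearing word, color $v$ by the time at which the token from $(v,0)$ reaches layer $L$. Suppose that two adjacent tuples have the same color, and let $j$ index a coordinate and an edge witnessing their adjacency. Their tokens make their last moves from layer $j-1$ to layer $j$ under different modes. The later of these two letters loses the other token, a contradiction. Thus $\ell\geq\chi_r$.

Conversely, for an independent set $I$ of $G^r$, choose for each $j$ a mode $a_j$ of the $j$-th pair that rejects no member of $I$. If layers $j,\dots,L-1$ are empty, the word $a_j\cdots a_La_L\cdots a_j$ loses no token. It removes the tokens of layer $L$ and those of $I\times\{j-1\}$, and it returns every token that it does not remove to its initial site. Using this for $j=L,\dots,1$, each time with all classes of an optimal coloring, gives $\ell\leq2L^2\chi_r$.

Now let $T$ be a number between $\ell$ and $\ell^Cn^{1-\varepsilon}$, where $n=(L+1)\nu^r$. Set $\hat\chi=\min\{\nu,(1+\ln\nu)T^{1/r}\}$. Then $\hat\chi\geq\chi$. If $r$ is a large enough constant, then for large $\nu$
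\[
\hat\chi\leq\min\{\nu,\ \chi^C\nu^{1-\varepsilon/2}\}\leq\chi\,\nu^{1-\varepsilon/(2C)} .
\]
Computing $T$ in polynomial time would therefore imply $\mathrm{P}=\mathrm{NP}$.

For Item 2, take an instance $(G,k)$ of the clique problem with $2\leq k\leq\nu$, and let $P,D$ be given by Lemma~\ref{l:circ}. Put $N=k(8k^3P)^{\lceil1/\varepsilon\rceil}$ and $d=NP$. The sites are a queue $p_1,\dots,p_N$ and the pairs $(j,y)$ with $0\leq j<k$ and $0\leq y<d$. Thus $n=N+kd$. Only $(k-1,d-1)$ is actuated.

Mode $1$ fixes the queue and maps each pair to its lexicographic successor. Mode $2$ maps $p_i$ to $p_{i-1}$ for $i>1$, maps $p_1$ to $(1,0)$, and maps $(j,y)$ to $(j+1\bmod k,\,y)$ in the following two cases:
\[
j=0,\ y>0,\ y\equiv0\ (\mathrm{mod}\ P);\qquad\qquad j\neq0,\ y\bmod P\in D .
\]
It is undefined elsewhere. Both maps are injective, and the word $1^{kd}(2\,1^{kd})^N$ is clearing.

In a word, let $r_t$ be the number of letters $1$ before the $t$-th letter $2$. For $t\leq N$, that letter releases a token from the queue. Just before the $t'$-th letter $2$, with $t'>t$ and $r_{t'}-r_t<d-1$, this token is at
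\begin{equation}\label{e:pos}
\big((t'-t)\bmod k,\ r_{t'}-r_t\big),
\end{equation}
unless it has been lost.

Suppose that $G$ has a clique of size $k$. Start with $1^{kd}$. Then use mode $2$ exactly $N$ times, with fewer than $P$ letters $1$ between consecutive uses, so that $r_t$ cycles modulo $P$ through a translate of the $k$ residues of Lemma~\ref{l:circ}. End with $1^{kd}$. By \eqref{e:pos} no token is lost, so $\ell\leq(2k+1)d\leq3n$.

Suppose that $G$ has no such clique. A clearing word contains at least $N$ letters $2$. If $r_{t+k-1}-r_t<d-1$ for some $t\leq N-k+1$, then \eqref{e:pos} forces all pairwise differences of $r_t,\dots,r_{t+k-1}$ to lie in $D$ modulo $P$. This contradicts Lemma~\ref{l:circ}. Since $N\leq n\leq2kPN$, we obtain
\[
\ell\geq\frac Nk(d-1)\geq\frac{PN^2}{2k}\geq\frac{n^2}{8k^3P}\geq n^{2-\varepsilon}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{s:conc}

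For invertible modes, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the smallest power of $\ell$ that a polynomial-time algorithm can guarantee is the square, up to logarithmic factors in the dimension. When the number of modes is fixed, random switching already attains it. Three questions are not settled here. Theorem~\ref{t:hard} uses many inputs, and says nothing about single-input systems with invertible modes. The best approximation ratio as a function of $n$ alone is only located between $n^{1/3-\varepsilon}$ and $n$ in the invertible case. Finally, we do not know whether the exponent $4/3$ in Theorem~\ref{t:worst} is sharp.

\begin{thebibliography}{99}

\bibitem{BE} L.~Bartholdi and A.~Erschler. Growth of permutational extensions. \emph{Invent. Math.}, 189, 2012.

\bibitem{BNZ} L.~Bartholdi, V.~Nekrashevych, and T.~Zheng. Growth of groups with linear Schreier graphs. arXiv:2205.01792, 2022.

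\bibitem{CGV} B.~Codenotti, I.~Gerace, and S.~Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. \emph{Linear Algebra Appl.}, 285, 1998.

\bibitem{CS84} L.~T. Conner, Jr. and D.~P. Stanford. State deadbeat response and observability in multi-modal systems. \emph{SIAM J. Control Optim.}, 22, 1984.

\bibitem{CS87} L.~T. Conner, Jr. and D.~P. Stanford. The structure of the controllable set for multimodal systems. \emph{Linear Algebra Appl.}, 95, 1987.

\bibitem{GS} P.~Gawrychowski and D.~Straszak. Strong inapproximability of the shortest reset word. In \emph{Mathematical Foundations of Computer Science}, 2015.

\bibitem{GSL} S.~S. Ge, Z.~Sun, and T.~H. Lee. Reachability and controllability of switched linear discrete-time systems. \emph{IEEE Trans. Automat. Control}, 46, 2001.

\bibitem{Gr} R.~I. Grigorchuk. On the Milnor problem of group growth. \emph{Dokl. Akad. Nauk SSSR}, 271, 1983.

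\bibitem{G34} \emph{Groups of growth of order at most $\exp(n^{3/4+\epsilon})$}. Preprint, arXiv:2612.45076.

\bibitem{Ha} J.~H\aa stad. Some optimal inapproximability results. \emph{J. ACM}, 48, 2001.

\bibitem{JLL} Z.~Ji, H.~Lin, and T.~H. Lee. A new perspective on criteria and algorithms for reachability of discrete-time switched linear systems. \emph{Automatica}, 45, 2009.

\bibitem{Lo75} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13, 1975.

\bibitem{Lo83} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{LS} L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In \emph{Foundations of Computer Science}, 1990.

\bibitem{Ma} P.~V. Martyugin. A series of slowly synchronizing automata with a zero state over a small alphabet. \emph{Inform. and Comput.}, 206, 2008.

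\bibitem{MG} P.~Mason and A.~Girard. Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731, 2025.

\bibitem{MP} B.~Morris and Y.~Peres. Evolving sets, mixing and heat kernel bounds. \emph{Probab. Theory Related Fields}, 133, 2005.

\bibitem{Ol} A.~Olshevsky. Minimal controllability problems. \emph{IEEE Trans. Control Netw. Syst.}, 1, 2014.

\bibitem{SC80} D.~P. Stanford and L.~T. Conner, Jr. Controllability and stabilizability in multi-pair systems. \emph{SIAM J. Control Optim.}, 18, 1980.

\bibitem{Zu} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory Comput.}, 3, 2007.

\end{thebibliography}

\end{document}
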